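\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\dist}{\operatorname{dist}}

\title{Measurable Sample Compression Is Superlinear}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A consistent hypothesis that can be rebuilt from $k$ of its $N$ training examples comes with a risk certificate of order roughly $k/N$, and the sharpest certificates of this kind are now known to be tight. It remains to understand how small $k$ can be made. The sample compression conjecture predicts $k=O(d)$ for every class of VC dimension $d$. We show that this is false for schemes with a \emph{measurable} reconstruction map, which is the setting of the classical compression bounds. Specifically, we construct Borel classes of VC dimension at most $d$ for which every such scheme must retain $\Omega(d^{7/6}/\log^{7/3}d)$ examples of some realizable dataset. This holds even for improper, unstable schemes with any finite amount of side information. The proof combines a finite construction, based on randomly thresholded linear scores, with the tree-like geometry of a profinite group. The conjecture for finite classes remains open.
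\end{abstract}

\section{Introduction}

Sample compression turns a structural property of a learning algorithm into a guarantee on its risk. If a hypothesis agrees with $N$ examples and can be reconstructed from $k$ of them, then with high confidence its risk is of order at most $k\log N/N$ \cite{LW86}. The logarithm disappears for compressions that are \emph{stable}, or \emph{preferent} \cite{BHMZ20,HK21,CG23}. This fact underlies the certificates of the Scenario Approach and of Pick-to-Learn \cite{PCG23}.

Paccagnan and Tirlea \cite{PT26} recently proved that the bound of Campi and Garatti \cite{CG23} for preferent compressions cannot be improved. Within this framework, a better certificate must therefore come from a smaller $k$. For a class of VC dimension $d$, the optimal risk is of order $d/N$ \cite{Han16}, so the natural target is $k=O(d)$. The assertion that this target can always be met is the \emph{sample compression conjecture} \cite{FW95,War03}.

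\medskip
Progress on the conjecture has followed three lines.

First, the \emph{upper bound} has been reduced from $2^{O(d)}$ \cite{MY16} to $O(d^2\log^2 d)$ \cite{Cai26}, and then to $O(d^2)$ in preprints of Y.~Huang, of W.~Huang and Lu, and of Li; see the accounts in \cite{HS26b,ZRL26}.

Second, the conjecture fails for \emph{stable} schemes. Hanneke and Shaeiri \cite{HS26a} proved a quadratic lower bound, and Wu proved an exponential one; see \cite{HS26b}. Their classes have schemes of size $O(d)$ once stability is dropped.

Third, the conjecture fails for \emph{proper} schemes, whose output must lie in the class. Here the optimal size is $2^{\Theta(d)}$ \cite{Che26,HS26b}. The hard datasets have all labels equal to zero, so an improper scheme compresses them for free.

\medskip
Both lower bounds rely on a structural restriction that the basic certificate does not need. That certificate only asks that the reconstructed hypothesis depend measurably on the retained examples. This leaves the following question.

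\begin{center}
\emph{Does every Borel class of VC dimension $d$ have a measurable compression scheme of size $O(d)$?}
\end{center}

We answer it negatively, with a polynomial gap: the size $\Omega(d^{7/6}/\log^{7/3}d)$ can be necessary. The datasets are exactly realizable, the dimension is that of the whole class, and nothing is assumed about the scheme beyond measurability of its reconstruction map. We do not settle the conjecture for finite classes; see Remark~\ref{rem:scope}.

\medskip
The result rests on two constructions. The first is a finite, ordered family of patterns with the following property. For any $k$ coordinates there is one further coordinate that can be spoiled, in every pattern, without changing those $k$. Nevertheless the family has only $\exp(\widetilde O(k^{6/7}))$ restrictions to any $k^3$ coordinates. The second construction turns any such family into a Borel class that defeats all measurable schemes of size $k$, and whose VC dimension is governed by the same count.

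\medskip\noindent
\textbf{Organization.} Section~\ref{sec:prelim} defines measurable compression schemes and recalls a theorem on finite groups. Section~\ref{sec:main} states the main result and gives the construction with a proof sketch. Section~\ref{sec:proof} contains the proof. Three auxiliary arguments are deferred to the Appendix.

\section{Preliminaries: Compression, Measurability, and Acyclic Groups}
\label{sec:prelim}

We first fix the compression model. We then state the one specialized result on which the proof relies. Logarithms are in base two.

\subsection{Compression schemes and measurability}

Let $\X$ be a standard Borel space. A class $\Hc=\{c_\gamma:\gamma\in\Gamma\}$ of functions $\X\to\{0,1\}$ is \emph{Borel} if $\Gamma$ is a standard Borel space and $(\gamma,\xi)\mapsto c_\gamma(\xi)$ is Borel. A \emph{dataset} is a finite subset of $\X\times\{0,1\}$. It is \emph{realizable} if some member of $\Hc$ agrees with it.

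\begin{definition}[Compression scheme]
A compression scheme of size $k$ for $\Hc$ consists of a finite set $I$ of tags and a reconstruction map $\rho$. This map assigns a function $\X\to\{0,1\}$ to each sequence of at most $k$ labeled examples and each tag. For every realizable dataset $D$, there must be a sequence $\tau$ of at most $k$ examples of $D$ and a tag $\iota$ such that $\rho(\tau,\iota)$ agrees with $D$.
\end{definition}

\begin{definition}[Measurability]
The scheme is \emph{measurable} if $(\tau,\xi)\mapsto\rho(\tau,\iota)(\xi)$ is universally measurable for every tag $\iota$. In particular, this holds if $\rho$ is Borel.
\end{definition}

The rule that selects $\tau$ and $\iota$ is arbitrary, and neither the tag nor the ordering counts towards the size. Measurability of $\rho$ is what the classical union bound \cite{LW86,FW95} presupposes when it treats the hypothesis built from each fixed set of positions as a random function.

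Measurability does not prevent bounded compression. A Borel class has a universally measurable consistent learner by the Jankov--von Neumann theorem \cite{Kec95}, and the scheme of \cite{MY16} reconstructs by a majority vote over outputs of such a learner.

\subsection{Acyclic groups}

Let $G$ be a group generated by involutions indexed by a finite set $E$. For $\alpha\subseteq E$, let $G_\alpha$ be the subgroup generated by $\alpha$. A \emph{coset cycle} of length $m\ge2$ is a sequence $(g_i,\alpha_i)_{i\in\mathbb Z/m\mathbb Z}$ such that, for all $i$,
\begin{equation}\label{eq:cycle}
g_{i+1}\in g_iG_{\alpha_i}
\qquad\text{and}\qquad
g_iG_{\alpha_{i-1}\cap\alpha_i}\cap g_{i+1}G_{\alpha_i\cap\alpha_{i+1}}=\emptyset .
\end{equation}

\begin{proposition}[Otto \cite{Otto12,Otto18}]\label{prop:otto}
Let $G_0$ be a finite group generated by involutions indexed by $E$, and let $m\ge 2$. There is a finite group $G$ generated by involutions indexed by $E$ that maps onto $G_0$, generator by generator, and has no coset cycle of length at most $m$.
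\end{proposition}

\section{Main result: Measurable compression is superlinear}
\label{sec:main}

\begin{theorem}\label{thm:main}
There is a constant $c>0$ such that, for every sufficiently large $d$, there is a Borel class of VC dimension at most $d$ for which every measurable compression scheme has size at least
\[
c\,\frac{d^{7/6}}{\log^{7/3}d}\,.
\]
\end{theorem}

The class does not depend on the number of tags. Thus a certificate based on the size of a measurable scheme can exceed the optimal rate $d/N$ by a polynomial factor, however the scheme is designed. The theorem also restricts what a proof of the unrestricted conjecture could look like.

\begin{corollary}
If the existence of an inaccessible cardinal is consistent with $\mathsf{ZFC}$, then the sample compression conjecture for arbitrary domains is not provable in $\mathsf{ZF}$ with the axiom of dependent choice.
\end{corollary}

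Indeed, our proof uses no choice beyond dependent choice, and in Solovay's model \cite{Sol70} every reconstruction map is measurable.

\begin{remark}\label{rem:scope}
Theorem~\ref{thm:main} gives no lower bound for finite classes. Schemes on finite domains can be combined by compactness \cite{BL98}, but this argument does not guarantee measurability \cite{Kal12}. The theorem shows that either the conjecture fails for finite classes too, or measurability alone can cost a polynomial factor.
\end{remark}

The combinatorial input to the proof is the following object.

\begin{definition}[Response system]
A \emph{$k$-response system} consists of a finite set $S$ of \emph{slots}, an \emph{answer} $x(T)\in S\setminus T$ for every $T\subseteq S$ with $|T|\le k$, and a linearly ordered set $U\subseteq\{0,1,*\}^S$ of \emph{patterns}. We require that $U$ contain the all-one pattern and that, for all $u\in U$ and all such $T$,
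\begin{equation}\label{eq:response}
u(x(T))=1\quad\Longrightarrow\quad
\text{some } u'>u \text{ has } u'|_T=u|_T \text{ and } u'(x(T))=* .
\end{equation}
\end{definition}

Each hard dataset will hold one binary word in each slot. A pattern describes how a concept meets such a dataset. The entry $1$ means that the concept has the right word, $0$ that it has no word, and $*$ that it may have a different one.

\begin{proposition}\label{prop:system}
For every sufficiently large $k$, there is a $k$-response system in which each pattern has at most $8k^{5/7}$ entries $*$, and in which $U$ has at most $2^{O(k^{6/7}\log^2k)}$ restrictions to any set of at most $k^3$ slots.
\end{proposition}

\begin{construction}\label{con:main}
Fix a $k$-response system and a word length $L\ge1$.

\smallskip\noindent
\emph{The group.} Let $E$ be the set of pairs $(T,i)$ with $T\subseteq S$, $|T|\le k$ and $1\le i\le L$. Let $\Gamma$ be the profinite completion of the group freely generated by involutions indexed by $E$. It is a compact metrizable group. Write $\Gamma_\alpha$ for the closed subgroup generated by $\alpha\subseteq E$. For each slot $y$, define a continuous homomorphism $z_y:\Gamma\to(\mathbb Z/2\mathbb Z)^L$ by letting $(T,i)$ flip the $i$-th bit if $x(T)=y$, and do nothing otherwise. Put
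\[
\alpha_y=\{(T,i):y\in T\},\qquad \beta_y=\alpha_y\cup\{(T,i):x(T)=y\}.
\]

\smallskip\noindent
\emph{The graph.} The vertices of the graph $\mathcal G$ are of $2|S|$ kinds. For each slot $y$, they are the \emph{locations} $\gamma\Gamma_{\beta_y}$ and the \emph{values} $\gamma\Gamma_{\alpha_y}$, where $\gamma\in\Gamma$. Vertices of different kinds are adjacent if their cosets intersect. The value $\gamma\Gamma_{\alpha_y}$ \emph{belongs to} the location $\gamma\Gamma_{\beta_y}$ and carries the word $z_y(\gamma)$. This word is well defined because $x(T)\notin T$. The \emph{chamber} $C_\gamma$ is the clique of the $2|S|$ vertices that contain $\gamma$.

\smallskip\noindent
\emph{The marks.} A pattern $u$ gives the mark $u(y)$ to any value of slot $y$. It marks any location of slot $y$ as \emph{off} if $u(y)=0$, and as \emph{on} otherwise.

For a set $K$ of vertices, let $\partial K$ be the set of vertices outside $K$ with a neighbor in $K$. A \emph{branch} is a nonempty connected set $K$ such that $\partial K$ is a clique, possibly empty. Its \emph{layer} $\Lambda(K)$ consists of the vertices of $K$ adjacent to all of $\partial K$. Suppose that $\partial K$ has been marked by a pattern. To \emph{extend} these marks into $K$, take the largest pattern that gives the same marks on $\partial K$, and use it to mark $\Lambda(K)$. Then extend recursively into each component of $K\setminus\Lambda(K)$.

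The marking $\mu_\gamma$ is obtained by marking $C_\gamma$ with the all-one pattern and extending into each component of $\mathcal G-C_\gamma$.

\smallskip\noindent
\emph{The class.} The domain $\X_L$ consists of the pairs $(\ell,w)$, where $\ell$ is a location and $w$ is a binary word of length less than $L$. Set $c_\gamma(\ell,w)=1$ if some value belonging to $\ell$ has mark $1$ under $\mu_\gamma$ and carries a word beginning with $w1$. Otherwise set $c_\gamma(\ell,w)=0$. Let $\Hc_L=\{c_\gamma:\gamma\in\Gamma\}$. Finally, let $\Hc$ be the union of the classes $\Hc_L$ on the disjoint union of their domains, each concept being extended by zero.
\end{construction}

\noindent\textbf{Proof Sketch.}
The proof has three ingredients. First, each $\gamma$ defines a realizable dataset that spells out the word $z_y(\gamma)$ at the location of each slot $y$. The generators $(T,i)$ preserve all examples in the slots of $T$ and the location of $x(T)$, but they change the word at that location arbitrarily. Hence $k$ examples in fixed positions reconstruct the dataset of a random $\gamma$ with probability at most $2^{-L}$. There are only polynomially many choices of positions in $L$, so a union bound concludes. A similar union bound is used for proper schemes in \cite{HS26b}, and free products are a familiar source of obstructions to measurability \cite{Mar16}.

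Second, $\mathcal G$ is chordal. Any finite set of points can therefore be split evenly by a single chamber, and what a concept does beyond this chamber is determined by its pattern there. Counting patterns bounds the VC dimension. Property \eqref{eq:response} ensures that a concept never holds two words at one location.

Third, the patterns of Proposition~\ref{prop:system} come from comparing a linear score with random thresholds. A response perturbs the score slightly. It keeps the labels of $T$ by granting allowances to the few slots that are close to their thresholds. Each allowance also raises the score at later answers, so allowances cannot accumulate indefinitely. After each response, a vertex of a polytope provides a sparse score with the same labels on $T$.

\section{Proof of the main result}
\label{sec:proof}

We first build the response system, and then analyze Construction~\ref{con:main}.

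\subsection{Proof of Proposition~\ref{prop:system}}

Throughout, $k$ is sufficiently large and
\[
\varepsilon=k^{-1/7},\qquad n=\varepsilon^2k,\qquad \delta=k^{-2/7}\log k,\qquad R=\lceil700/\varepsilon\rceil,\qquad \eta=2^{-R}.
\]

\noindent\textbf{Names and profiles.}
Fix a finite digraph with no closed walk of positive length at most $R^2$, in which any set of at most $k$ vertices has a common out-neighbor. Its vertices are called \emph{names}. The existence of such digraphs is due to Anbalagan et al.\ \cite{AHL15}. For a direct construction, take as vertices the tuples $(A_0,\dots,A_{R^2})$ of subsets of $\{1,\dots,k^{R^2+1}\}$ with $|A_r|\le k^r$, where $A_0$ is a singleton disjoint from the other sets. Draw an arc from $A$ to $A'$ if $A_r\subseteq A'_{r+1}$ for all $r<R^2$. A closed walk of length $r\le R^2$ would give $A_0\subseteq A_r$. A common out-neighbor is obtained by taking unions and choosing an unused element for $A_0'$.

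A \emph{profile} $y$ consists of a name $j(y)$ and sets of names $M_0(y),\dots,M_R(y)$. We require that $M_0(y)=\{j(y)\}$, that $|M_r(y)|\le k^r$, and that every name in $M_r(y)$ start a walk of length $r$ ending at $j(y)$. Put
\[
\dist(j,y)=\min\{1\le r\le R: j\in M_r(y)\},
\]
with $\min\emptyset=\infty$. Say that $y$ \emph{sees} $y'$ if $\dist(j(y'),y)<\infty$. By the choice of the digraph,
\begin{equation}\label{eq:girth}
\text{the relation ``sees'' has no cycle of length at most $R$.}
\end{equation}
For a set $P$ of at most $k$ profiles, let $P^+$ be a profile whose name is a common out-neighbor of the names of $P$, and which has $M_{r+1}(P^+)=\bigcup_{y\in P}M_r(y)$ for $r<R$. It sees every member of $P$. By \eqref{eq:girth}, it does not lie in $P$, and no member of $P$ sees it.

\medskip\noindent\textbf{Scores.}
For a name $j$ and $0\le r\le R$, let $g_{j,r}(y)=\min\{1,2^{\,r-\dist(j,y)}\}$. For $r<R$,
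\begin{equation}\label{eq:promote}
g_{j,r}(y)\ge\tfrac12\,g_{j,r+1}(y),\qquad\text{with equality if }\dist(j,y)>r.
\end{equation}
A \emph{score} is an expression $F=t+\sum_{j,r}w(j,r)g_{j,r}$ with $w\ge0$. Its \emph{level} is $t$, its \emph{mass} is $\sum w(j,r)$, and its \emph{load} is $\sum 2^{r-R}w(j,r)$.

\begin{lemma}\label{lem:seeds}
There are functions $\theta_1,\dots,\theta_V$ from the profiles to $(0,1]$, with $\log V=O(R^2\log k)$, such that the following holds for every set $P$ of at most $k$ profiles. All but at most $V/(k+2)$ of the seeds $v\in\{1,\dots,V\}$ are \emph{typical} for $P$, meaning that
\[
\big|\{y\in P:|F(y)-\theta_v(y)|\le\delta\}\big|\le36\,\delta k
\]
for every score $F$ of mass at most $8$ and level in $[-1,5]$.
\end{lemma}

The proof is in Appendix~\ref{app:seeds}. Suppose that $v$ is typical for $P$, and that $F$ has mass at most $8$ and level in $[0,4]$. Shifting the level gives
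\begin{equation}\label{eq:typical}
\big|\{y\in P:|F(y)-\theta_v(y)|\le2\varepsilon\}\big|\le108\,\varepsilon k,
\qquad
\big|\{y\in P:|F(y)-\theta_v(y)|=\varepsilon\}\big|\le72\,\delta k.
\end{equation}

\noindent\textbf{Slots and states.}
A slot $x$ consists of a profile $x^\circ$ and a set $B(x)$ of at most $V/(k+2)$ seeds. Let $T$ be a set of at most $k$ slots, and let $P$ be the set of their profiles. The answer $x(T)$ consists of $P^+$ and the set of seeds that are not typical for $P$.

A \emph{state} consists of the following data:
\begin{itemize}
\item a seed $v$, and a level $t\in[0,4]$ that is a multiple of $\eta$;
\item a set $\Phi$ of slots;
\item a sign $\sigma(y)\in\{\pm1\}$ and an \emph{allowance} $a(y)\ge0$ for each profile $y$;
\item a weight $p(j,r)\ge0$ for each name $j$ and each $1\le r\le R$.
\end{itemize}
Its score is
\[
F=t+\frac1n\sum_y a(y)\,g_{j(y),0}+\frac1n\sum_{x\in\Phi}g_{j(x^\circ),0}+\sum_{j}\sum_{r\ge1}p(j,r)\,g_{j,r}.
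\]
Let $r_0=\lceil\log(8/\varepsilon)\rceil$. Obtain $\widetilde F$ from $F$ by replacing $g_{j,0}(y)$ with zero whenever $\dist(j,y)>r_0$. The \emph{default sign} of $y$ is $+1$ if $\widetilde F(y)<\theta_v(y)$, and $-1$ otherwise. A profile is an \emph{exception} if $\sigma(y)$ differs from its default sign. We impose three conditions on a state.
\begin{enumerate}
\item[(S1)] The score has mass at most $8$ and load at most $1$.
\item[(S2)] Every profile $y$ satisfies $\sigma(y)\big(F(y)-\theta_v(y)\big)\le\varepsilon+a(y)$.
\item[(S3)] There are at most $116\varepsilon k$ exceptions, at most $116\varepsilon k+2$ nonzero allowances, and at most $72\delta k+2$ nonzero weights $p(j,r)$.
\end{enumerate}
By (S1), $0\le F-\widetilde F\le\varepsilon$. Hence the default sign always satisfies (S2).

The pattern of a state is
\[
u(x)=\begin{cases}
* &\text{if }x\in\Phi,\\
1 &\text{if }x\notin\Phi,\ \sigma(x^\circ)=+1\text{ and }v\notin B(x),\\
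0 &\text{otherwise.}
\end{cases}
\]
It has at most $8n=8k^{5/7}$ entries $*$, by (S1). It is not the all-one pattern, since some slot $x$ has $v\in B(x)$. Let $U$ consist of these patterns and the all-one pattern.

The \emph{rank} of a state is the pair formed by $t$ and minus the number of exceptions. Ranks are compared lexicographically and take finitely many values. Order $U$ by placing the all-one pattern first, and sorting the others by the largest rank of a state that produces them, with ties broken arbitrarily.

\medskip\noindent\textbf{Proof of the response property.}
Fix $T$, let $P$ be its set of profiles, and write $x=x(T)$, so that $x^\circ=P^+$.

Suppose first that $u$ is the all-one pattern. Choose a seed outside the at most $k+1$ sets $B(x')$ with $x'\in T\cup\{x\}$. Take $t=0$, $a=0$, $p=0$, $\Phi=\{x\}$ and the default signs. The score vanishes on $P$, because no member of $P$ sees $P^+$. The resulting pattern is therefore $1$ on $T$ and $*$ at $x$.

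Now let $u$ be any other pattern with $u(x)=1$, and take a state of largest rank that produces it. Then $\sigma(P^+)=+1$ and $v$ is typical for $P$. It suffices to find a state of larger rank whose pattern agrees with $u$ on $T$ and equals $*$ at $x$.

If $F(P^+)\ge3$, then $P^+$ is an exception, and (S2) gives $a(P^+)\ge1$. Reduce this allowance by one, add $x$ to $\Phi$, and give $P^+$ its default sign. This changes neither $F$, nor $\widetilde F$, nor the pattern on $T$. It removes one exception, so the rank increases.

Assume from now on that $F(P^+)<3$, and in particular $t<3$. We proceed in three steps, keeping the seed and the signs on $P$ fixed. Call $y\in P$ \emph{critical} if $|F(y)-\theta_v(y)|\le2\varepsilon$ or $a(y)>\varepsilon$. As long as the mass is at most $8$, the allowances sum to at most $8n$. By \eqref{eq:typical}, there are then at most
\begin{equation}\label{eq:critical}
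108\,\varepsilon k+8n/\varepsilon=116\,\varepsilon k
\end{equation}
critical profiles.

\medskip\noindent\emph{Step 1: reducing the mass.}
Remove from $\Phi$ all slots outside $T$, and set the allowances outside $P$ to zero. Replace each term $w\,g_{j,0}$ removed in this way by $(w/2)\,g_{j,1}$. Then, as long as some term $w\,g_{j,r}$ with $1\le r<R$ has $\dist(j,y)>r$ for all $y\in P$, replace it by $(w/2)\,g_{j,r+1}$. By \eqref{eq:promote}, these operations preserve $F$ on $P$ and do not increase $F(P^+)$. They also preserve the load.

For each remaining term with $r<R$, the name $j$ lies in $M_{r'}(y)$ for some $y\in P$ and some $r'\le r$. Hence $\dist(j,P^+)\le r+1$ and $g_{j,r}(P^+)\ge1/2$. Since $F(P^+)<3$, these terms have total weight less than $6$. The terms with $r=R$ have total weight at most the load. The mass is now less than $7$.

\medskip\noindent\emph{Step 2: raising the level.}
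Let $P_0$ be the current set of critical profiles. Let $W_m$ be the number of walks with $m$ vertices in the relation ``sees'' on $P_0$, with $W_0=1$. By \eqref{eq:girth}, a walk with $m\le R$ vertices has no repetition and is determined by its vertex set. Thus $W_m\le\binom{|P_0|}{m}$ for $m\le R$. By \eqref{eq:critical}, $|P_0|/n\le R/6$, and so $W_R/n^R\le(e/6)^R\le1/2$. Since $W_{m+m'}\le W_mW_{m'}$, we obtain
\begin{equation}\label{eq:walks}
\sum_{m\ge0}\frac{W_m}{n^m}\le2\sum_{m<R}\binom{|P_0|}{m}n^{-m}\le2e^{R/6}.
\end{equation}
For $y\in P_0$, let $b(y)$ be $15n\eta$ times the sum of $n^{-(m-1)}$ over all walks in $P_0$ that start at $y$, where $m$ is the number of vertices of the walk. Then
\begin{equation}\label{eq:cascade}
b(y)=15n\eta+\frac1n\sum_{y'\in P_0\text{ seen by }y}b(y'),
\qquad
\frac1n\sum_{y\in P_0}b(y)\le30\,n\,2^{-R}e^{R/6}\le\varepsilon .
\end{equation}

Multiply $a$ and $p$ by $1-\eta$, add $b$ to the allowances on $P_0$, add $x$ to $\Phi$, and raise $t$ by $\eta$. The new mass is at most $7+\varepsilon+1/n\le8$. Terms with $r=0$ enter the load with coefficient $\eta$, so the new load is at most
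\[
(1-\eta)+7\eta^2+\eta(\varepsilon+1/n)\le1 .
\]
Here $7\eta^2$ accounts for the old terms of $\Phi$, which were not scaled. Thus (S1) holds.

The new term of $\Phi$ vanishes on $P$. The score of a profile $y\in P$ therefore changes by at most
\[
8\eta+\frac1n\sum_{y'\in P_0\text{ seen by }y}b(y')\le2\varepsilon .
\]
If $y\in P_0$, its allowance increases by at least $b(y)-7n\eta$, which covers this change by \eqref{eq:cascade}. If $y\in P\setminus P_0$, then before the change we had $|F(y)-\theta_v(y)|>2\varepsilon\ge\varepsilon+a(y)$. By (S2), this forced $\sigma(y)(F(y)-\theta_v(y))<-2\varepsilon$. In both cases (S2) continues to hold at $y$.

\medskip\noindent\emph{Step 3: restoring sparsity.}
Keep $t$ and $\Phi$ fixed. Regard the allowances on $P$ and the weights $p$ as nonnegative variables. Condition (S1), together with (S2) on $P$, defines a bounded polytope, which is nonempty by Step 2. Move to one of its vertices.

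Call $y\in P$ \emph{tight} if (S2) holds with equality at $y$. At a vertex, the number of nonzero variables is at most the number of tight profiles plus two. Tight profiles are critical, so \eqref{eq:critical} gives the bound on the allowances in (S3). Each tight profile with a nonzero allowance accounts for one nonzero variable. The other tight profiles have $|F(y)-\theta_v(y)|=\varepsilon$. By \eqref{eq:typical}, at most $72\delta k+2$ weights $p(j,r)$ are nonzero.

Finally, give every profile outside $P$ its default sign. Any exception $y$ lies in $P$. It satisfies $|F(y)-\theta_v(y)|\le\varepsilon+a(y)$, by (S2) and the bound $0\le F-\widetilde F\le\varepsilon$. It is therefore critical, and (S3) holds.

We have obtained a state of larger level whose pattern agrees with $u$ on $T$ and equals $*$ at $x$. This proves \eqref{eq:response}.

\medskip\noindent\textbf{Counting restrictions.}
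Fix at most $k^3$ slots. The pattern of a state on them is determined by four pieces of data: the seed, the members of $\Phi$ among them, the exceptions among their profiles, and the default signs of these profiles. The first three can be specified with $\log V+O(\varepsilon k\log k)$ bits.

On these profiles, $\widetilde F$ is a linear combination of a constant and functions of two sorts. There are $O(\varepsilon k)$ truncated functions $g_{j,0}$, each chosen from at most $k^{r_0+4}$ nonzero possibilities. There are also $O(\delta k)$ functions $g_{j,r}$, each chosen from at most $Rk^{R+4}$ nonzero possibilities. Once $m$ functions and the seed are fixed, the default signs are determined by halfspaces in $m$ variables, so they take $k^{O(m)}$ values. The logarithm of the number of restrictions is thus
\[
O\big(R^2\log k+\varepsilon k\,r_0\log k+\delta k\,R\log k\big)=O\big(k^{6/7}\log^2k\big).
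\]
This completes the proof of Proposition~\ref{prop:system}.

\subsection{Proof of Theorem~\ref{thm:main}}

Apply Construction~\ref{con:main} to the system of Proposition~\ref{prop:system}. We use the following properties of $\mathcal G$, which are derived from Proposition~\ref{prop:otto} in Appendix~\ref{app:geometry}. For a clique $Q$, let $\alpha(Q)$ be the intersection of the generator sets $\alpha_y$ or $\beta_y$ of its vertices, with $\alpha(\emptyset)=E$.

\begin{lemma}\label{lem:geometry}
\leavevmode
\begin{enumerate}
\item[(a)] For every clique $Q$, the set $\{\gamma:Q\subseteq C_\gamma\}$ is a left coset of $\Gamma_{\alpha(Q)}$. In particular, it is nonempty.
\item[(b)] If $K$ is a branch, then $\Lambda(K)\ne\emptyset$. Each component $K'$ of $K\setminus\Lambda(K)$ is a branch, and $\partial K'\subseteq\partial K\cup\Lambda(K)$.
\item[(c)] Let $e$ be a vertex of a branch $K_0$, and let $K_{i+1}$ be the component of $e$ in $K_i\setminus\Lambda(K_i)$. Then $e\in\Lambda(K_m)$ for some finite $m$, called the \emph{depth} of $e$ in $K_0$.
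\item[(d)] For any $h$ vertices, counted with multiplicity, there is a chamber $C$ such that each component of $\mathcal G-C$ contains at most $h/2$ of them.
\end{enumerate}
\end{lemma}

By (b) and (c), the markings $\mu_\gamma$ are well defined. Appendix~\ref{app:borel} shows that $\Hc$ is Borel. The rest of the proof has three parts.
\begin{enumerate}
\item[(i)] We show that marks propagate only through boundaries, and that a concept holds at most one word at each location.
\item[(ii)] We bound the VC dimension of $\Hc$ by $O(k^{6/7}\log^2k)$.
\item[(iii)] We show that $\Hc$ has no measurable scheme of size $k$.
\end{enumerate}

\noindent\textbf{Part (i).} Fix $\gamma$. We establish three properties of $\mu_\gamma$.

\medskip\noindent\emph{First property. Every clique $Q$ is marked by a single pattern.}

This is clear if $Q\subseteq C_\gamma$. Otherwise, take a vertex of $Q$ that is marked deepest in the recursion, say in $\Lambda(K)$. Then $Q\subseteq\partial K\cup\Lambda(K)$, and this set is marked by one pattern. The same argument applies within any extension.

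\medskip\noindent\emph{Second property. If a branch $K'$ is disjoint from $C_\gamma$, then $\mu_\gamma$ on $K'$ is the extension of its marks on $\partial K'$.}

We prove a more general statement. Let $K'\subseteq K$ be branches, let $\mu$ be an extension into $K$, and let $\mu'$ be the extension into $K'$ of $\mu|_{\partial K'}$. We show that $\mu(e)=\mu'(e)$ for $e\in K'$, by induction on the sum of the depths of $e$ in $K$ and in $K'$.

Suppose that $\partial K\not\subseteq\partial K'$. Then some vertex of $\partial K$ has no neighbor in $K'$, so $K'$ avoids $\Lambda(K)$. Thus $K'$ lies in a component $K_1$ of $K\setminus\Lambda(K)$, and the induction hypothesis for $K'\subseteq K_1$ applies.

Suppose instead that $\partial K\subseteq\partial K'$. Then $\partial K'\setminus\partial K$ and $\Lambda(K')$ both lie in $\Lambda(K)$. The largest pattern that fits $\partial K$ therefore also fits $\partial K'$, and it is the largest one to do so. Hence $\mu$ and $\mu'$ agree on $\partial K'\cup\Lambda(K')$. If $e\notin\Lambda(K')$, let $K_1'$ be its component in $K'\setminus\Lambda(K')$. The two markings agree on $\partial K_1'$, and the induction hypothesis for $K'_1\subseteq K$ gives $\mu(e)=\mu'(e)$.

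\medskip\noindent\emph{Third property. At most one value belonging to a given location has mark $1$.}

Let $\ell$ be a location of slot $y$. Let $e\notin C_\gamma$ be a value that belongs to $\ell$ and has mark $1$. Suppose that $e$ is marked in $\Lambda(K)$ by the pattern $u$, so that $u(y)=1$.

We claim that $\alpha(\partial K)$ contains no generator $(T,i)$ with $x(T)=y$. If it did, each vertex of $\partial K$ would either have its slot in $T$ or be a location of slot $y$. The pattern $u'>u$ from \eqref{eq:response} would then give the same marks on $\partial K$, contrary to the choice of $u$.

The set $\partial K\cup\{\ell,e\}$ is a clique, and the claim gives $\alpha(\partial K\cup\{\ell\})\subseteq\alpha_y$. By Lemma~\ref{lem:geometry}(a),
\begin{equation}\label{eq:forced}
\text{every chamber containing $\partial K\cup\{\ell\}$ contains $e$.}
\end{equation}
On the other hand, some chamber contains $\partial K$ and avoids $K$. At the top of the recursion we may take $C_\gamma$. If $K$ is a component of $K^-\setminus\Lambda(K^-)$, we may take any chamber containing the clique $\partial K^-\cup\partial K$, since its vertices in $K^-$ lie in $\Lambda(K^-)$.

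Comparing with \eqref{eq:forced} gives $\ell\notin\partial K$, and so $\ell\in\Lambda(K)$. In particular $\ell\notin C_\gamma$. Moreover, $\ell$ determines $K$, and then $e$ by \eqref{eq:forced}. A value in $C_\gamma$ belongs to a location in $C_\gamma$, so the property follows for all locations.

\medskip\noindent\textbf{Part (ii).}
A set shattered by $\Hc$ lies in a single domain $\X_L$. Let $Z\subseteq\X_L$ have $h\le k$ points. Apply Lemma~\ref{lem:geometry}(d) to their locations to obtain a chamber $C$.

Let $K$ be a component of $\mathcal G-C$. The clique $\partial K$ lies in $C$, and it also lies in a chamber that meets $\Lambda(K)$. By Lemma~\ref{lem:geometry}(a), $\alpha(\partial K)$ contains some generator $(T,i)$. Thus the slots of the vertices of $\partial K$ lie in $T\cup\{x(T)\}$. Let $W$ consist of the slots of $\partial K$, for all components $K$ containing a location of $Z$, together with the slots of the locations of $Z$ in $C$. Then $|W|\le h(k+1)\le k^3$.

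Now fix $\gamma$, and let $u$ be the pattern that marks $C$ under $\mu_\gamma$. The clique $C_\gamma$ meets at most one component of $\mathcal G-C$. We describe the labels of $c_\gamma$ on $Z$ in three groups.
\begin{itemize}
\item For the points located in the component that meets $C_\gamma$, there are at most $h+1$ choices of the set of points, and at most $2^{h/2}$ labelings.
\item A location in any other component $K$ has all its values in $K$. By the second property, the labels there are determined by the marks on $\partial K$, and hence by $u|_W$.
\item Consider a location $\ell\in C$, of slot $y$. If $u(y)=0$, then all values of $\ell$ have mark $0$ by the first property, so all labels at $\ell$ are zero. If $u(y)=1$, then by the third property the labels are given by the word of the value of slot $y$ in $C$. If $u(y)=*$, they are given by at most one word. They are then determined by the longest $w$ with $(\ell,w)\in Z$ labeled $1$, if there is one. This leaves at most $h+1$ choices.
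\end{itemize}
By Proposition~\ref{prop:system}, the number of labelings of $Z$, including the zero labeling, is at most
\[
1+2^{h/2}\,(h+1)^{8k^{5/7}+1}\,2^{O(k^{6/7}\log^2k)} .
\]
This is less than $2^h$ for $h=\lceil c_1k^{6/7}\log^2k\rceil$, where $c_1$ is a large absolute constant. The VC dimension of $\Hc$ is therefore less than this $h$.

\medskip\noindent\textbf{Part (iii).}
Suppose that $\Hc$ has a measurable scheme of size $k$ with tag set $I$. Choose $L$ such that
\begin{equation}\label{eq:L}
|I|\,(L|S|+1)^k<2^L ,
\end{equation}
and let $\mathbb P$ be the Haar probability measure on the corresponding group $\Gamma$.

For $\gamma\in\Gamma$, define a dataset $D_\gamma$ with one example in each \emph{position} $(y,i)$, where $y\in S$ and $1\le i\le L$. The point of this example consists of the location $\gamma\Gamma_{\beta_y}$ and the first $i-1$ bits of $z_y(\gamma)$. Its label is the $i$-th bit. By the third property, $c_\gamma$ agrees with $D_\gamma$, so $D_\gamma$ is realizable.

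Fix a tag and a sequence of at most $k$ positions, and let $T$ be the set of their slots. Let $A$ be the set of those $\gamma$ for which the function reconstructed from this tag and from the examples of $D_\gamma$ in these positions agrees with $D_\gamma$. The examples depend continuously on $\gamma$ and the scheme is measurable, so $A$ is $\mathbb P$-measurable.

For each $w\in\{0,1\}^L$, choose a product $\pi_w$ of the generators $(T,i)$ with $z_{x(T)}(\pi_w)=w$. For fixed $\gamma$, the $2^L$ datasets $D_{\gamma\pi_w}$ have the same examples in the slots of $T$, so they lead to the same reconstructed function. They also have the same location in slot $x(T)$, where they spell out distinct words. Two distinct words give opposite labels to their longest common prefix. The reconstructed function therefore agrees with at most one of these datasets.

It follows that the sets $A\pi_w^{-1}$ are pairwise disjoint, and invariance of $\mathbb P$ gives $\mathbb P(A)\le2^{-L}$. By \eqref{eq:L}, the sets $A$ for all tags and all sequences of positions cannot cover $\Gamma$. Some dataset $D_\gamma$ is thus not compressed, a contradiction.

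Given $d$, take $k=\lfloor c\,d^{7/6}/\log^{7/3}d\rfloor$, with $c$ small enough that the bound of Part (ii) is at most $d$. This proves Theorem~\ref{thm:main}.

\appendix

\section{Proof of Lemma~\ref{lem:seeds}}
\label{app:seeds}

Choose all thresholds $\theta_v(y)$ independently and uniformly in $(0,1]$. We use the Chernoff bound $\Pr\{Y\ge s\}\le2^{-s}$, valid for a sum $Y$ of independent indicators and $s\ge6\,\mathbb EY$. Fix $P$.

\medskip\noindent\textbf{Step 1.}
We cover the scores by Maurey's sampling argument \cite{Pis81}. A score of mass at most $8$ has the form $t+8\,\mathbb E g$, where $g$ is a random function equal to zero or to some $g_{j,r}$. Let $m=\lceil64\ln(4k)/\delta^2\rceil$. By Hoeffding's inequality and a union bound over $P$, some average $\bar g$ of $m$ such functions satisfies $8|\bar g-\mathbb Eg|\le\delta$ on $P$.

At most $(R+1)k^{R+2}$ of the functions $g_{j,r}$ are nonzero on $P$. Rounding $t$ to a multiple of $\delta$, we obtain a family $\mathcal N$ of functions on $P$ that approximates every relevant score within $2\delta$. Its size satisfies
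\[
\log|\mathcal N|=O(mR\log k)=O(k^{5/7}).
\]

\noindent\textbf{Step 2.}
If $v$ is not typical, then some member of $\mathcal N$ is within $3\delta$ of $\theta_v$ at more than $36\delta k$ profiles of $P$. For a fixed member, the expected number of such profiles is at most $6\delta k$. Since $\delta k=k^{5/7}\log k$, the probability that $v$ is not typical is at most
\[
|\mathcal N|\,2^{-36\delta k}\le\frac1{6(k+2)} .
\]

\noindent\textbf{Step 3.}
Let $q$ be the number of profiles, and take $V=(k+2)\big(k\lceil\log(q+1)\rceil+1\big)$. The probability that more than $V/(k+2)$ seeds are not typical for $P$ is at most $2^{-V/(k+2)}<(q+1)^{-k}$. A union bound over $P$ gives the required thresholds. The explicit digraph of names has $\log q\le k^{O(R^2)}$, so $\log V=O(R^2\log k)$.

\section{Proof of Lemma~\ref{lem:geometry}}
\label{app:geometry}

We first note that $\Gamma$ has no coset cycle with respect to its closed subgroups $\Gamma_\alpha$. The conditions \eqref{eq:cycle} assert the disjointness of finitely many pairs of compact sets. These pairs would remain disjoint in some finite quotient $G_0$, and hence in every finite quotient that maps onto $G_0$. All these quotients would have a coset cycle of the same length, contrary to Proposition~\ref{prop:otto}.

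It follows that $\mathcal G$ has no induced cycle $e_0,\dots,e_{m-1}$ with $m\ge4$. Indeed, choosing $g_i\in e_{i-1}\cap e_i$ would give a coset cycle, because $e_{i-1}\cap e_{i+1}=\emptyset$. Consequently,
\begin{equation}\label{eq:chordal}
\text{a vertex off an induced path that is adjacent to both ends is adjacent to the whole path.}
\end{equation}

\noindent\textbf{(a)}
The absence of coset cycles of length two says that $\Gamma_\alpha\cap\Gamma_\beta=\Gamma_{\alpha\cap\beta}$. Thus a nonempty intersection of cosets of $\Gamma_\alpha$ and $\Gamma_\beta$ is a coset of $\Gamma_{\alpha\cap\beta}$. Three pairwise intersecting cosets have a common element, since otherwise they would give a coset cycle of length three. We may therefore replace two cosets of a clique by their intersection, and conclude by induction.

\medskip\noindent\textbf{(b)}
If $\partial K=\emptyset$, then $\Lambda(K)=K$. Otherwise, choose $e\in K$ with the most neighbors in $\partial K$. Suppose that some $q\in\partial K$ is not adjacent to $e$, and take a shortest path from $e$ to $q$ through $K$. By \eqref{eq:chordal}, the last vertex before $q$ is adjacent to all neighbors of $e$ in $\partial K$. It is also adjacent to $q$, contrary to the choice of $e$. Hence $e\in\Lambda(K)$.

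Let $K'$ be a component of $K\setminus\Lambda(K)$. Clearly $\partial K'\subseteq\partial K\cup\Lambda(K)$. Two nonadjacent vertices of $\partial K'$ would both lie in $\Lambda(K)$. By \eqref{eq:chordal}, a shortest path between them through $K'$ would lie in $\Lambda(K)$, which is impossible.

\medskip\noindent\textbf{(c)}
Suppose that the sequence is infinite, and let $K_\infty$ be the component of $e$ in $\bigcap_iK_i$. Each vertex of $\partial K_\infty$ lies in $\partial K_i$ for all large $i$. Cliques have at most $2|S|$ vertices, so $\partial K_\infty$ is finite and is avoided by some $K_i$. Since $K_i$ is connected and contains $K_\infty$, it equals $K_\infty$. This contradicts $\Lambda(K_i)\neq\emptyset$.

\medskip\noindent\textbf{(d)}
Call a set \emph{heavy} if it contains more than $h/2$ of the given vertices. By (a), it suffices to find a clique whose removal leaves no heavy component. Suppose there is none. Choose a heavy branch $K_0$ containing as few of the given vertices as possible. Let $e$ be one of them, and form $K_0,\dots,K_m$ as in (c).

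Suppose that $K_i$ is heavy and $i<m$. Removing the clique $\partial K_i\cup\partial K_{i+1}$ leaves a heavy component. This component meets $K_i$, so it lies in $K_i$. By the choice of $K_0$, it contains $e$, so it equals $K_{i+1}$. Hence $K_m$ is heavy. Removing the clique $\partial K_m\cup\{e\}$ now leaves a heavy branch inside $K_m\setminus\{e\}$, contrary to the choice of $K_0$.

\section{The class is Borel}
\label{app:borel}

The vertices of $\mathcal G$ form a finite union of coset spaces of $\Gamma$. This space is compact and metrizable, and adjacency is a closed relation on it. We encode a clique as a tuple with one entry, possibly empty, for each kind of vertex.

For a clique $Q$, let $N[Q]$ be the set of vertices that are equal or adjacent to each member of $Q$. The relation $e\in N[Q]$ is closed in $(Q,e)$. For $e\notin N[Q]$, let $\nu(Q,e)$ be the boundary of the component of $e$ in $\mathcal G-N[Q]$. It is a clique by Lemma~\ref{lem:geometry}(b).

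A vertex $q$ lies in $\nu(Q,e)$ exactly when $q\in N[Q]$ and some finite path from $e$ to $q$ has all its other vertices outside $N[Q]$. This relation is a countable union of projections of $\sigma$-compact sets, so it is $\sigma$-compact. Each entry of $\nu$ therefore has a $\sigma$-compact graph, and $\nu$ is Borel.

Given $\gamma$ and $e$, put $Q_0=C_\gamma$ and let $u_0$ be the all-one pattern. As long as $e\notin N[Q_i]$, put $Q_{i+1}=\nu(Q_i,e)$, and let $u_{i+1}$ be the largest pattern that gives the same marks as $u_i$ on $Q_{i+1}$. This process stops by Lemma~\ref{lem:geometry}(c), and its final pattern gives the mark $\mu_\gamma(e)$. Hence $(\gamma,e)\mapsto\mu_\gamma(e)$ is Borel.

Finally, the set of triples $(\gamma,\ell,w)$ with $c_\gamma(\ell,w)=1$ is the projection of a Borel set along the choice of a value of $\ell$. By the third property of Part (i), this projection is injective. The set is therefore Borel by the Lusin--Souslin theorem \cite{Kec95}. Taking the countable union over $L$ shows that $\Hc$ is Borel.

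\end{document}
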